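\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{\bf Factorial Divergence Thresholds over Signed Random Networks: Extinction in the State-Flipping Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the state-flipping model over a signed random network, a sufficiently large weight $\beta$ on the negative links forces almost sure divergence, provided that the positive weight is small and that certain connectivity and sampling conditions hold. We ask how large $\beta$ has to be. When the constants in these conditions are fixed, the worst-case threshold over networks with $n$ nodes is shown to be $n!/2^n$ up to a factor polynomial in $n$. The lower bound holds on a fixed signed graph with independently sampled arcs: at a weight of this size, the negative links bring every state exactly to zero in finite time, almost surely. We also determine all weights at which negative links can extinguish some network. They are those for which $1/\beta$ is an algebraic integer whose minimal polynomial has all roots in the open right half-plane and all non-leading coefficients even. These weights are dense, and on a suitable network each lies in an interval of almost sure convergence. Nevertheless, under the conditions of the divergence result, the convergent weights of any one network have total length bounded independently of $n$.
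\end{abstract}

\section{Introduction}

\subsection{Motivation}

Signed graphs describe networks in which some relations are cooperative and others antagonistic. In the model of Altafini \cite{altafini}, a node moves toward the state of a positive neighbor and toward the opposite of the state of a negative neighbor. For small weights the largest absolute state cannot increase, and the limits are governed by structural balance. This regime is well understood, also over switching graphs \cite{liu,review}.

Large weights were considered by Shi, Proutiere, Johansson, Baras and Johansson \cite{source}, who studied a randomized version called the state-flipping model. Their Proposition 1 states that if the positive weight is at most $1/(4n)$, then under connectivity and sampling assumptions the network diverges almost surely for every negative weight $\beta$ above some $\beta_\star$. The proof requires $\beta>16n^{n+1}$, in order to limit how much one step can shrink the state. It also requires $\log\beta$ to exceed the reciprocal of the probability of a prescribed sequence of interactions. The authors describe their conditions as conservative. The later survey \cite{review} contains divergence results of the same type. To our knowledge, the order of $\beta_\star$ has not been studied.

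One would expect a modest threshold. As soon as $\beta>2$, a node overshoots on a single negative link by more than its initial error, and ends up farther from its target than it began. So is the superexponential requirement in \cite{source} an artifact of the proof? Or can a network still converge when each negative interaction overreacts by a factor close to $n^n$?

\subsection{Contributions}

We show that it can. Our results are as follows.

\begin{itemize}
\item[(i)] Under the assumptions of \cite[Proposition 1]{source}, with their constants fixed, the worst-case threshold lies between $(n-11)!/2^{n-11}$ and $3(n+3)!/2^n$ for all large $n$. The upper bound needs neither connectivity of the positive graph nor independence between arcs.
\item[(ii)] The lower bound comes from \emph{extinction}: a finite sequence of negative updates sends every initial state to zero. We give a necessary and sufficient arithmetic condition on $\beta$ for this to be possible on some network.
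\item[(iii)] Under the assumptions of the upper bound, the states are almost surely unbounded, for almost all initial states, whenever $\beta$ avoids a set whose Lebesgue measure is bounded independently of $n$.
\end{itemize}

Finite-time convergence is known for averaging updates \cite{gossip,hendrickx}. The closest result for signed networks is in \cite{beliefs}, for a different negative update rule. There, midpoint averaging along a positive hypercube produces agreement whatever the negative links do. In our construction the positive links are not used, and the overshooting negative updates cancel each other.

In the language of matrix theory, extinction is the mortality of a finite set of matrices \cite{paterson}. A small graph eigenvalue $1/\beta$ is not enough for this, since it only makes one update singular and leaves the other directions free to grow. Our main step is to show that negative updates can simulate elementary row operations over $\mathbb{Z}[\beta]$ using a bounded number of extra nodes.

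Several ingredients are borrowed. The graph that supplies the small eigenvalue is a nearly bipartite variant of the path with backward arcs, which Aksoy, Chung and Peng \cite{acp} used to obtain factorial ratios in stationary distributions. Our realization of a given algebraic integer as an eigenvalue adapts the lattice method of Lind \cite{lind}. The idea of using the algebraic conjugates to show that a set closed under addition is also closed under subtraction appears in Salez's work on tree eigenvalues \cite{salez}. We also use two theorems of P\'olya \cite{polya1,polya2}, stated where they are needed.

\subsection{Organization}

Section 2 recalls the model. Section 3 states the results, and Section 4 proves them. Section 5 lists some remaining questions.

\subsection*{Notation}

Digraphs have no loops or repeated arcs. If $(j,i)$ is an arc, we say that $i$ \emph{listens to} $j$, and $N_i$ is the set of all such $j$. A node with $N_i=\emptyset$ is \emph{idle}. The Laplacian and the signless Laplacian of a digraph $G$ are given by
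$$
(L(G)x)_i=\sum_{j\in N_i}(x_i-x_j),\qquad (Q(G)x)_i=\sum_{j\in N_i}(x_i+x_j).
$$
The positive and negative subgraphs of a signed digraph $G$ are $G^+$ and $G^-$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. ``Almost all initial states'' refers to Lebesgue measure. The \emph{conjugates} of an algebraic number are the complex roots of its minimal polynomial over $\mathbb{Q}$.

\section{Random Network Model and Node Updates}

We use the model of \cite{source} with constant attention probabilities.

\subsection{Signed Graphs and Random Interactions}

The node set is $\mathcal{V}=\{1,\dots,n\}$ with $n\ge3$. The environment is a deterministic sequence of signed digraphs $\mathcal{G}_t=(\mathcal{V},\mathcal{E}_t)$, $t\ge0$. At time $t$ a random set $E_t\subseteq\mathcal{E}_t$ of arcs is active, and $G_t=(\mathcal{V},E_t)$ inherits the signs of $\mathcal{G}_t$. The attention paid to positive and negative arcs is described by Bernoulli variables $B_t$ and $D_t$ with means $b,d\in(0,1)$. All the variables $E_t,B_t,D_t$, $t\ge0$, are independent.

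\subsection{Node Updates}

Given weights $\alpha\ge0$ and $\beta>0$, the state $s(t)\in\mathbb{R}^n$ evolves by
\begin{equation}\label{model}
s(t+1)=W_ts(t),\qquad W_t=I-\alpha B_tL(G_t^+)-\beta D_tQ(G_t^-).
\end{equation}
We put $\Phi_t=W_{t-1}\cdots W_0$ and $M(t)=\|s(t)\|$.

\section{Main Results}

We use the following assumptions, with constants $0<p_\ast\le p^\ast<1$ and an integer $K\ge1$.

\medskip
\noindent{\bf A1.} Each arc of $\mathcal{E}_t$ belongs to $E_t$ with probability at least $p_\ast$.

\noindent{\bf A2.} The union of any $K$ consecutive graphs $\mathcal{G}_t^-$ is strongly connected.

\noindent{\bf A3.} The union of any $K$ consecutive graphs $\mathcal{G}_t^+$ is strongly connected.

\noindent{\bf A4.} The arcs are sampled independently, each with probability at most $p^\ast$.

\medskip
These are A1, A5, A4 and A6 of \cite{source}. Together with $\alpha\le1/(4n)$, they are the hypotheses of Proposition 1 there. Throughout, let
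$$
h_n=\frac{(n+3)!}{2^n},\qquad \kappa=\frac{p_\ast d}{2K}.
$$
We begin with a sufficient condition for divergence.

\begin{thm}\label{upper}
Assume A1, A2, $\alpha\le1/(4n)$ and $\beta\ge3h_n$. Then for almost all initial states, almost surely,
$$
\liminf_{t\to\infty}\frac1t\log M(t)\ \ge\ \kappa\log\frac{2\beta}{3}-\log4 .
$$
In particular, $M(t)\to\infty$ exponentially fast if also $\beta>\frac32\,4^{1/\kappa}$.
\end{thm}

The obstruction to divergence is the following.

\begin{defn}
A \emph{schedule} in a digraph is a finite sequence $F_1,\dots,F_\ell$ of its subgraphs. Its matrix is $(I-\beta Q(F_\ell))\cdots(I-\beta Q(F_1))$. A number $\beta>0$ is an \emph{extinction weight} of a signed digraph $\mathcal{G}$ if some schedule in $\mathcal{G}^-$ has matrix zero.
\end{defn}

\begin{prop}\label{window}
Let $\mathcal{G}_t=\mathcal{G}$ for all $t$, assume A1 and A4, and fix $\alpha\ge0$. Let $\beta_0$ be an extinction weight of $\mathcal{G}$. For $\beta=\beta_0$, almost surely $\Phi_t=0$ for all large $t$. For each $\beta$ in some open interval around $\beta_0$, almost surely $\Phi_t\to0$ exponentially fast.
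\end{prop}

One family of graphs serves for all our constructions. For $n\ge6$, let $\mathcal{H}_n$ be the complete digraph on $\mathcal{V}$, with the same sign on both arcs between any two nodes. The following pairs are negative:
\begin{itemize}
\item all pairs within $\mathcal{C}=\{1,\dots,n-2\}$;
\item node $n-1$ with each odd node of $\mathcal{C}$;
\item node $n$ with each even node of $\mathcal{C}$.
\end{itemize}
All other pairs are positive. Both $\mathcal{H}_n^+$ and $\mathcal{H}_n^-$ are strongly connected, so the constant sequence $\mathcal{G}_t=\mathcal{H}_n$ satisfies A2 and A3 for every $K$.

Fix $p_\ast,p^\ast,b,d,K$. Let $\beta_\star(n)$ be the infimum of the numbers $\beta'\ge0$ with the following property: for all $\beta>\beta'$, all $\alpha\le1/(4n)$ and all $n$-node networks satisfying A1--A4, we have $\mathbb{P}(M(t)\to\infty)=1$ for almost all initial states.

\begin{thm}\label{lower}
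For every $n\ge16$, the graph $\mathcal{H}_n$ has an extinction weight larger than $(n-11)!/2^{n-11}$. Consequently,
$$
\frac{(n-11)!}{2^{n-11}}\ \le\ \beta_\star(n)\ \le\ \max\Big\{\frac{3(n+3)!}{2^n},\ \frac32\,4^{1/\kappa}\Big\},
$$
and for fixed $p_\ast,p^\ast,b,d,K$,
$$
\log\beta_\star(n)=n\log n-(1+\log2)\,n+O(\log n).
$$
\end{thm}

\begin{remark}
The extinction weight in Theorem \ref{lower} depends only on $n$. It works for every $\alpha$, and for example when each arc is active with probability $1/2$. Neither the probabilities nor the graph sequence have to be tuned.
\end{remark}

Next we identify all extinction weights.

\begin{defn}
A number $\beta>0$ is \emph{admissible} if $\lambda=1/\beta$ is an algebraic integer, all its conjugates have positive real part, and its minimal polynomial is congruent to $z^m$ modulo $2$, where $m$ is the degree of $\lambda$.
\end{defn}

\begin{thm}\label{class}
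(i) If $\beta$ is admissible, it is an extinction weight of $\mathcal{H}_n$ for all sufficiently large $n$.

(ii) If $\beta$ is not admissible, it is not an extinction weight of any signed digraph. If in addition $\alpha$ is zero or transcendental over $\mathbb{Q}(\beta)$, then on every network and for almost all initial states, no sample path of (\ref{model}) reaches zero.
\end{thm}

\begin{remark}
The rational admissible weights are $1/2,1/4,1/6,\dots$. The numbers $1/(2u-2v\sqrt2)$, with positive integers $u,v$ such that $u>v\sqrt2$, are admissible and dense in $(0,\infty)$. Hence, under A1 and A4, every open interval of weights contains a subinterval on which the states over $\mathcal{H}_n$ converge almost surely, once $n$ is large enough.
\end{remark}

The convergent weights can thus lie anywhere and reach factorially far. Our last result shows that they occupy little room.

\begin{thm}\label{length}
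Fix a network satisfying A1 and A2, and fix $\alpha\le1/(4n)$. There is a deterministic set $\mathcal{B}\subset(0,\infty)$ of Lebesgue measure at most
$$
4(1-2n\alpha)^{-1/\kappa}\ \le\ 2^{2+1/\kappa}
$$
such that for each $\beta\notin\mathcal{B}$ and almost all initial states, $\limsup_{t\to\infty} t^{-1}\log M(t)>0$ almost surely. If the signed graphs $G_t$ are identically distributed, the same holds with $\liminf$.
\end{thm}

\begin{remark}
The convergence in Proposition \ref{window} is an asymptotic statement. The waiting time for the required schedule may be enormous, and the states may become very large before they collapse.
\end{remark}

\section{Proofs}

Lemmas \ref{inverse}--\ref{volume} are used for divergence, and Lemmas \ref{signs}--\ref{realize} for extinction. We prove them first and then turn to the results of Section 3.

\subsection{Supporting Lemmas}

\begin{lem}\label{inverse}
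Let $Q$ be the signless Laplacian of a digraph on $n$ nodes. Then $\|x\|\le\frac12h_n\|Qx\|$ for every $x$ in the range of $Q$.
\end{lem}

\begin{proof}
Scale and relabel so that $1=|x_1|\ge\dots\ge|x_n|$. Write $x_i=\sigma_i|x_i|$ with $\sigma_i=\pm1$, and put
$$
\epsilon=\|Qx\|,\qquad u_i=1-|x_i|,\qquad u_{n+1}=1,\qquad a_i=\big|\{l<i:\sigma_l\ne\sigma_i\}\big|.
$$

\noindent{\it Claim.} For each $j\le n$ there is $i\le j$ with $u_{j+1}\le\epsilon+(a_i+1)u_i$.

\smallskip
If $u_j=1$, take $i=j$. Otherwise $x_1,\dots,x_j$ are nonzero. Suppose that every $i\le j$ listens only to nodes $l\le j$ with $\sigma_l=-\sigma_i$. Then $(\sigma_iQ_{il}\sigma_l)_{i,l\le j}$ is an ordinary Laplacian, so it has a nonzero nonnegative left null vector $\pi$. The vector $(\pi_i\sigma_i)$, extended by zeros, is a left null vector of $Q$. Since $x$ is in the range of $Q$, we get $\sum_{i\le j}\pi_i|x_i|=0$, which is impossible.

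Hence some $i\le j$ listens to a node $l_0$ with $l_0>j$ or $\sigma_{l_0}=\sigma_i$. Consider
$$
\epsilon\ \ge\ \sigma_i(Qx)_i=\sum_{l\in N_i}\big(|x_i|+\sigma_i\sigma_l|x_l|\big).
$$
In both cases the term $l=l_0$ is at least $u_{j+1}-u_i$. Another term can be negative only if $l<i$ and $\sigma_l\neq\sigma_i$, and it is then at least $-u_i$. This proves the claim.

Since $u_1=0$, the claim gives $u_{j+1}\le\epsilon j\prod_{i\le j}(a_i+1)$ by induction. To bound the product, let $S_i=\sigma_1+\dots+\sigma_i$ and $S_0=0$. Then
$$
a_i+1=\frac{i+2}{2}\Big(1-\frac{\sigma_iS_i}{i+2}\Big),\qquad 2\sigma_iS_i=S_i^2-S_{i-1}^2+1 .
$$
As $1/(i+2)$ is decreasing, summation by parts shows that $\sum_{i\le n}\sigma_iS_i/(i+2)\ge0$. The inequality $1-y\le e^{-y}$ now yields $\prod_{i\le n}(a_i+1)\le(n+2)!/2^{n+1}$. Therefore $1=u_{n+1}\le\epsilon h_n/2$.
\end{proof}

\begin{lem}\label{det}
Let $L$ be a Laplacian and $Q$ a signless Laplacian of digraphs on $n$ nodes. Let $r=\operatorname{rank}Q$ and $\alpha\le1/(4n)$, and put $f(\beta)=\det(I-\alpha L-\beta Q)$.
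\begin{itemize}
\item[(i)] If $\beta\ge3h_n$, then $|f(\beta)|\ge4^{-n}(2\beta/3)^r$.
\item[(ii)] The polynomial $f$ has degree $r$, and its leading coefficient has absolute value at least $(1-2n\alpha)^n$.
\end{itemize}
\end{lem}

\begin{proof}
We have $\|I-Q/n\|=1$. Hence $\mathbb{R}^n$ is the direct sum of the kernel and the range of $Q$, and the Ces\`aro means of the powers of $I-Q/n$ converge to the projection $P$ onto the kernel along the range. In particular $\|P\|\le1$. Let $Q^\#$ be the inverse of $Q$ on the range and zero on the kernel. By Lemma \ref{inverse}, $\|Q^\#\|\le\frac12h_n\|I-P\|\le h_n$. For $\beta\ge3h_n$ it follows that
$$
(I-\beta Q)^{-1}=P-\sum_{l\ge1}\beta^{-l}(Q^\#)^l,\qquad \|(I-\beta Q)^{-1}\|\le\frac{\beta}{\beta-h_n}\le\frac32 .
$$
The matrix $Q$ has $r$ nonzero eigenvalues $\mu_i$, and $|1/\mu_i|\le h_n$. Their product is, up to sign, a coefficient of the characteristic polynomial, so it is a nonzero integer. Thus
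$$
|\det(I-\beta Q)|=\prod_i|\mu_i|\,|\beta-1/\mu_i|\ge(\beta-h_n)^r .
$$
Now write $I-\alpha L-\beta Q=(I-\beta Q)\big(I-\alpha(I-\beta Q)^{-1}L\big)$. Since $\|\alpha L\|\le2n\alpha\le1/2$, bounding each eigenvalue of the second factor gives
$$
|f(\beta)|\ge(\beta-h_n)^r\Big(1-\frac{2n\alpha\beta}{\beta-h_n}\Big)^n .
$$
This implies (i). Since $\deg f\le r$, letting $\beta\to\infty$ gives (ii).
\end{proof}

Let $\rho_t=\sum_{\tau<t}\operatorname{rank}\big(D_\tau Q(G_\tau^-)\big)$.

\begin{lem}\label{volume}
(i) Under A1 and A2, $\liminf_{t\to\infty}\rho_t/(nt)\ge\kappa$ almost surely.

(ii) For almost all initial states, almost surely, $M(t)\ge t^{-2}|\det\Phi_t|^{1/n}$ for all large $t$.
\end{lem}

\begin{proof}
(i) Suppose that $\nu$ nodes of a digraph are not idle. Divide each nonzero row of its signless Laplacian by the diagonal entry. The result has trace $\nu$ and norm at most $2$, so its rank is at least $\nu/2$. By A2, each node has an incoming negative arc in every window of $K$ steps. By A1, the expected increase of $\rho_t$ over a window is therefore at least $np_\ast d/2$. The strong law for bounded independent variables gives (i).

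(ii) Fix a sample path. The set of $x$ with $\|\Phi_tx\|<t^{-2}|\det\Phi_t|^{1/n}$ has Lebesgue measure at most $(2t^{-2})^n$. These measures are summable, so almost every $x$ lies in only finitely many of the sets. Fubini's theorem gives (ii).
\end{proof}

We now turn to extinction. In one step of a schedule, a node $i$ that listens to a set $S$ performs
$$
x_i\mapsto(1-\beta|S|)\,x_i-\beta\sum_{j\in S}x_j .
$$
When we describe a step, all nodes not mentioned as listening are idle.

In Lemmas \ref{signs}--\ref{boot}, $\beta$ is admissible, $\lambda=1/\beta$ has degree $m$, and $q$ is an even integer larger than every real conjugate of $\lambda$. Put
$$
\theta=1-\beta,\qquad\gamma=1-q\beta,\qquad R=\mathbb{Z}[\beta]=\mathbb{Z}[\theta].
$$
Here $\gamma<0$, and $\theta\ne0$ because $1$ is not admissible. Dividing the minimal equation of $\lambda$ by $\lambda^m$ gives
\begin{equation}\label{parity}
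1=2\beta\,\psi(\beta)\qquad\text{for some }\psi\in\mathbb{Z}[z]\text{ with }\deg\psi<m .
\end{equation}
In particular $\lambda\in R$, so $\beta$ is a unit of $R$.

A step can be repeated, but it cannot be applied a negative number of times. The next lemma removes this restriction.

\begin{lem}\label{signs}
There is an integer $N\ge1$ with the following property. If a finite list of elements of $\mathbb{Q}(\beta)$ contains $1,\gamma,\dots,\gamma^N$, then every integer combination of the list is also a combination with nonnegative integer coefficients.
\end{lem}

\begin{proof}
Let $f\in\mathbb{Z}[z]$ be a positive multiple of the minimal polynomial of $\gamma$. Its real roots are the numbers $1-q/\lambda'$, where $\lambda'$ is a real conjugate of $\lambda$. They are negative because $0<\lambda'<q$. So $f>0$ on $[0,\infty)$. P\'olya's positivity theorem \cite{polya1} says that for such a polynomial, all coefficients of $(1+z)^af(z)$ are positive when the integer $a$ is large. This gives $N\ge m$ and a relation $\sum_{l=0}^Nc_l\gamma^l=0$ with positive integers $c_l$.

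The powers $1,\dots,\gamma^N$ span $\mathbb{Q}(\beta)$ over $\mathbb{Q}$. Hence some positive integer multiple of the sum of the remaining list elements, plus an integer combination of these powers, is zero. Adding a large multiple of the first relation, we get a relation in which every list element has a positive integer coefficient. A large multiple of this relation can be added to any given integer combination.
\end{proof}

Let $U$ be a finite set of nodes and $o\notin U$ a \emph{reference node}. Consider the schedules in the complete digraph on $U\cup\{o\}$ in which $o$ is always idle. Such a schedule acts by
$$
x_o\mapsto x_o,\qquad x_U\mapsto Ax_U+x_o\,c
$$
for a matrix $A$ and a vector $c$. Let $\mathcal{S}_U$ be the set of all multiples of these matrices $A$ by nonzero elements of $\mathbb{Q}(\beta)$. It is closed under products. Write $T_{ij}(c)$ for the elementary operation $x_i\mapsto x_i+cx_j$, and $\Lambda_i(a)$ for $x_i\mapsto ax_i$.

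\begin{lem}\label{elementary}
If $|U|\ge q+1$, then $T_{ij}(c)\in\mathcal{S}_U$ for all distinct $i,j\in U$ and all $c\in R$.
\end{lem}

\begin{proof}
The identity $\Lambda_i(a^{-1})=a^{-1}\prod_{l\ne i}\Lambda_l(a)$ shows that if $\mathcal{S}_U$ contains $\Lambda_i(a)$ for all $i$, with $a\neq0$, then it contains their inverses. Letting $i$ listen to $o$ gives $\Lambda_i(\theta)$. Letting $i$ listen to $j$ gives $T_{ij}(-\beta)\Lambda_i(\theta)$. So $\mathcal{S}_U$ contains all $\Lambda_i(\theta^{\pm1})$ and all $T_{ij}(-\beta)$.

Choose $S\subseteq U\setminus\{i\}$ with $|S|=q$ and $j\in S$, and let $i$ listen to $S$ a total of $N$ times. For $0\le l\le N$ and $k\in S$, insert $\nu_{lk}\ge0$ copies of $T_{ik}(-\beta)$ at the point where $l$ of these $N$ steps remain. The product changes only $x_i$, by
$$
x_i\mapsto\gamma^Nx_i-\beta\sum_{k\in S}\Big[\sum_{l<N}\gamma^l+\sum_{l\le N}\nu_{lk}\gamma^l\Big]x_k .
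$$
By Lemma \ref{signs}, each bracket can be made equal to any integer combination of $1,\dots,\gamma^N$. Making all brackets zero gives $\Lambda_i(\gamma^N)\in\mathcal{S}_U$ for every $i$, and hence $\Lambda_i(\gamma^{-N})\in\mathcal{S}_U$. Making the bracket of $j$ equal to $-\gamma^N$ and the others zero gives $\Lambda_i(\gamma^N)T_{ij}(\beta)$. Thus $T_{ij}(\beta)\in\mathcal{S}_U$.

Conjugation by powers of $\Lambda_i(\theta)$ gives $T_{ij}(\pm\beta\theta^a)$ for all $a\ge0$. Their products give $T_{ij}(c)$ for all $c\in\beta\mathbb{Z}[\theta]=R$.
\end{proof}

In particular $\mathcal{S}_U$ contains $T_{ij}(1)T_{ji}(-1)T_{ij}(1)$, which exchanges two coordinates and changes one sign. We call it a \emph{signed swap}. The next lemma removes the influence of the reference node. It is here that the factor $2$ in (\ref{parity}) is needed.

\begin{lem}\label{boot}
Suppose that $|U|\ge q+1$ and $0\in\mathcal{S}_U$. Then $\beta$ is an extinction weight of $\mathcal{H}_n$ for every $n\ge|U|+5$.
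\end{lem}

\begin{proof}
Let $Z$ be a schedule with $A=0$. It leaves $x_o$ unchanged and replaces each $x_i$, $i\in U$, by a fixed multiple of $x_o$. Since $\mathcal{C}$ is a negative clique, $Z$ can be run on any $|U|+1$ of its nodes. We build the required schedule in four stages. No choice below depends on the initial state.

\smallskip
\noindent S1) \emph{Three equal states.} Place $U\cup\{o\}$ in $\mathcal{C}$. Choose $i_1\in U$ and two nodes $i_2,i_3\in\mathcal{C}$ outside $U\cup\{o\}$. Run $Z$ three times, with $i_1$, $i_2$ and $i_3$ in turn in the role of $i_1$. Afterwards $x_{i_1}=x_{i_2}=x_{i_3}$.

\smallskip
\noindent S2) \emph{One zero state.} Choose $q/2$ disjoint pairs in $\mathcal{C}\setminus\{i_1\}$, the first being $\{i_2,i_3\}$. Let $\xi_a$ be the sum of the two states in pair $a$, and let $y=x_{i_1}$. We use three moves.
\begin{itemize}
\item[(a)] In every pair, the two nodes listen to each other. This multiplies each $\xi_a$ by $1-2\beta$. In the next step, $i_1$ listens to both nodes of one chosen pair $a$. The combined effect is $(y,\xi)\mapsto(1-2\beta)\,(y-\beta\xi_a,\ \xi)$.
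\item[(b)] Node $i_1$ listens to $i_2$. Then $y\mapsto\theta y-\beta\xi_1/2$.
\item[(c)] Node $i_1$ listens to all $q$ paired nodes. Then $y\mapsto\gamma y-\beta\sum_a\xi_a$.
\end{itemize}
All three moves preserve the equality $x_{i_2}=x_{i_3}$, which is used in (b). They are linear in $(y,\xi)$ and our aim is $y=0$, so the common factor $1-2\beta$ in (a) can be ignored.

Initially $y=\xi_1/2$. Apply (b) $m$ times and then (c) $N$ times. Move (b) multiplies $y+\xi_1/2$ by $\theta$, so the result is
\begin{equation}\label{residual}
y=\gamma^N\Big(\theta^m-\frac12\Big)\xi_1-\beta\Big(\sum_{l<N}\gamma^l\Big)\sum_a\xi_a .
\end{equation}
Inserting one move (a) into this sequence subtracts $\beta w\xi_a$ from the result. Here $w$ is the product of the later multipliers of $y$, and it can be any element of the list
\begin{equation}\label{list}
1,\ \gamma,\ \dots,\ \gamma^N,\ \gamma^N\theta,\ \dots,\ \gamma^N\theta^m .
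\end{equation}
By (\ref{parity}),
$$
\theta^m-\frac12=\beta\Big(\psi(\beta)-\sum_{l<m}\theta^l\Big),
$$
and the expression in parentheses is an integer combination of $1,\theta,\dots,\theta^{m-1}$. So the coefficient of each $\beta\xi_a$ in (\ref{residual}) is an integer combination of (\ref{list}). By Lemma \ref{signs}, it is a nonnegative integer combination. Inserting the corresponding moves (a) gives $x_{i_1}=0$.

\smallskip
\noindent S3) \emph{The clique.} Use $i_1$ as the reference node, and run $Z$ successively on sets of size $|U|$ that cover $\mathcal{C}\setminus\{i_1\}$. Now all states in $\mathcal{C}$ are zero.

\smallskip
\noindent S4) \emph{The last two nodes.} Let $u\in\{n-1,n\}$, and let $j,j'\in\mathcal{C}$ be two of its negative neighbors. We change only $x_u$ and $x_j$, and work up to a common nonzero factor on these two states. Each can be multiplied by $\theta$ by listening to $j'$, and $j$ can listen to $u$. As in Lemma \ref{elementary}, this provides the operations $x_j\mapsto x_j-\beta\theta^ax_u$ for $a\ge0$. Moreover, $x_j$ can be multiplied by $\gamma$ by listening to $q$ other nodes of $\mathcal{C}$.

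Start from $x_j=0$ and interleave these operations with $N$ multiplications by $\gamma$. We obtain $x_j=-\beta\sum_a\theta^a\sum_{l\le N}\nu_{al}\gamma^l\,x_u$ with arbitrary integers $\nu_{al}\ge0$. By Lemma \ref{signs}, we can therefore reach $x_j=cx_u$ for any $c\in\beta\mathbb{Z}[\theta]=R$. Take $c=\lambda\theta$ and let $u$ listen to $j$. Its state becomes $\theta x_u-\beta\lambda\theta x_u=0$. Repeat S1--S3 to clear $\mathcal{C}$ again, and treat the other node of $\{n-1,n\}$ in the same way.
\end{proof}

\begin{lem}\label{realize}
Let $\lambda>0$ be an algebraic integer whose conjugates have positive real part. There are a digraph $F$ and a vector $v$ with entries in $\mathbb{Z}[\lambda]$, one of them equal to $1$, such that $Q(F)v=\lambda v$.
\end{lem}

\begin{proof}
Identify $\mathbb{Z}[\lambda]$ with $\mathbb{Z}^m\subset\mathbb{R}^m$. Multiplication by $\lambda$ is an integer matrix $C$ whose eigenvalues are the conjugates of $\lambda$. For a large integer $\Delta$, the spectral radius of $I-C/\Delta$ is less than one. Choose a norm $|\cdot|_\circ$ in which this matrix has operator norm $\eta<1$.

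For $y\in\mathbb{Z}^m$, write $Cy=w_1+\dots+w_\Delta$ with $w_l\in\mathbb{Z}^m$ and $\|w_l-Cy/\Delta\|\le1$. Put $y_l=w_l-y$. Then
$$
\lambda y=\sum_{l=1}^\Delta(y+y_l),\qquad |y_l|_\circ\le\eta|y|_\circ+c_0,
$$
with $c_0$ independent of $y$. Let $Y$ be the set of lattice points in a closed ball about the origin, of radius at least $c_0/(1-\eta)$, that contains the element $1$. Then $y\in Y$ implies $y_l\in Y$.

Take the node set $Y\times\mathbb{Z}/(\Delta+1)\mathbb{Z}$, and let $(y,a)$ listen to $(y_l,a+l)$ for $l=1,\dots,\Delta$. These nodes are distinct and differ from $(y,a)$. The vector $v_{(y,a)}=y$ has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Applying Lemma \ref{det}(i) to each factor of $\Phi_t$ gives
$$
\frac1{nt}\log|\det\Phi_t|\ \ge\ \frac{\rho_t}{nt}\log\frac{2\beta}3-\log4 .
$$
The theorem follows from the two parts of Lemma \ref{volume}. \hfill$\blacksquare$

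\subsection{Proof of Proposition \ref{window}}

Take a schedule of length $\ell$ whose matrix vanishes at $\beta_0$, and divide time into blocks of length $\ell$. Call a block good if $D_t=1$ throughout it and the active arcs are exactly those of the schedule. By A1 and A4, the blocks are good independently, each with probability at least
$$
\pi_0=\big(d\min\{p_\ast,1-p^\ast\}^{n^2}\big)^\ell>0 .
$$
Almost surely, the good blocks have lower density at least $\pi_0$. For $\beta=\beta_0$, the first good block makes $\Phi_t$ zero.

For $|\beta-\beta_0|\le1$, every product of at most $\ell$ update matrices has norm at most some constant $c_1\ge1$. The product over a good block has a deterministic norm $\epsilon(\beta)$, which tends to zero as $\beta\to\beta_0$. If $\epsilon(\beta)<1$, then almost surely
$$
\limsup_{t\to\infty}\frac1t\log\|\Phi_t\|\le\frac{\pi_0\log\epsilon(\beta)+\log c_1}{\ell}.
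$$
The right side is negative for $\beta$ close to $\beta_0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{lower}}

Let $k$ be the largest even integer with $k\le n-8$. Then $k\ge8$ and $k\ge n-9$. Define a digraph $F$ on $U=\{1,\dots,k+3\}$ as follows.
\begin{itemize}
\item Each node $j<k$ listens to $j+1$ and to the $\lfloor j/2\rfloor$ nodes $i<j$ with $j-i$ odd.
\item Node $k$ listens to a set $S\subseteq\{1,\dots,k-1\}$ and to $g\in\{1,2\}$ of the nodes $k+1,k+2$. We choose $S$ and $g$ below.
\item The nodes $k+1,k+2,k+3$ are idle.
\end{itemize}
Let $Q_0$ be the leading $k\times k$ block of $Q(F)$. It has ones on the superdiagonal and zeros above it.

\medskip
\noindent S1) \emph{Parity.} Let $\phi_i$ be the characteristic polynomial of the leading $i\times i$ block of $Q_0$, with $\phi_0=1$. For $i<k$ it does not depend on $S$ or $g$. Expansion along the last row gives
$$
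\phi_k\equiv(z+|S|+g)\,\phi_{k-1}+\sum_{i\in S}\phi_{i-1}\pmod2 .
$$
Modulo $2$, the polynomials $\phi_0,\dots,\phi_{k-1}$ form a basis of the polynomials of degree less than $k$. Expand $z^k-z\phi_{k-1}$ in this basis. Choose $S$ to match the coefficients of $\phi_0,\dots,\phi_{k-2}$, and then $g$ to match that of $\phi_{k-1}$. With this choice,
\begin{equation}\label{nilp}
\phi_k\equiv z^k\pmod 2 .
\end{equation}

\noindent S2) \emph{A small eigenvalue.} Put $x_j=(-1)^jv_j$ and $v_1=1$. The first $k-1$ rows of $Q_0x=zx$ read
\begin{equation}\label{rec}
\delta_j:=v_j-v_{j+1}=zv_j+\sum_{i<j,\ j-i\ \mathrm{odd}}(v_i-v_j),\qquad j<k .
\end{equation}
They define polynomials $v_j(z)$ with $v_j(0)=1$. The last row is $\chi(z)=0$, where
$$
\chi(z)=(g-z)v_k+\sum_{i\in S}\big(v_k+(-1)^{k-i}v_i\big).
$$
Let $z_1$ be the smallest positive number at which $\min_jv_j=-1$. It exists because $v_2=1-z$.

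\smallskip
\noindent{\it Claim.} At $z=\min\{z_1,1/3\}$, we have $\delta_1=z$ and $\delta_j\ge\lfloor j/2\rfloor\,\delta_{j-1}$ for $2\le j<k$.

\smallskip
For $j=2,3$, equation (\ref{rec}) reads $\delta_j=zv_j+\delta_{j-1}$, with $v_2=1-z\ge0$ and $v_3\ge1-3z\ge0$. Let $j\ge4$ and assume the claim for smaller indices, so that $\delta_1,\dots,\delta_{j-1}\ge z$. Each of the $\lfloor j/2\rfloor$ terms of the sum in (\ref{rec}) is at least $\delta_{j-1}$, and the term $i=j-3$ is at least $\delta_{j-1}+z$. Since $zv_j\ge-z$, the claim follows.

At this $z$ we therefore have $1=v_1>\dots>v_k\ge-1$ and
$$
2\ \ge\ \delta_{k-1}\ \ge\ z\,\big((k/2-1)!\big)^2\ \ge\ 36z .
$$
Thus $z<1/3$, so $z=z_1$ and $v_k(z_1)=-1$. As all $|v_i(z_1)|\le1$, we get $\chi(z_1)\le z_1-g<0$. On the other hand, $\chi(0)\ge g>0$. Hence $Q_0$ has an eigenvalue $\lambda\in(0,z_1)$, and $\beta=1/\lambda$ satisfies
$$
\beta>\frac{\big((k/2-1)!\big)^2}{2}\ge\frac{(k-2)!}{2^{k-2}}\ge\frac{(n-11)!}{2^{n-11}} .
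$$
The middle inequality is $\binom{k-2}{k/2-1}\le2^{k-3}$.

\medskip
\noindent S3) \emph{Admissibility.} The minimal polynomial of $\lambda$ divides $\phi_k$ in $\mathbb{Z}[z]$. By (\ref{nilp}), it is a power of $z$ modulo $2$. Its roots are nonzero eigenvalues of $Q_0$, so by Gershgorin's theorem they have positive real part. Thus $\beta$ is admissible.

To bound the conjugates, apply the nonnegative matrix $Q_0$ to the vector $w_j=2^j$. The ratio $(Q_0w)_j/w_j$ is less than $k/2+3$ for $j<k$, and less than $|S|+g+1\le k+2$ for $j=k$. So the spectral radius of $Q_0$ is less than $k+2$. We may therefore take $q=k+2$, and then $|U|=q+1$.

\medskip
\noindent S4) \emph{A zero product.} The matrix $I-\beta Q(F)$ lies in $\mathcal{S}_U$. By Lemma \ref{elementary}, we stay in $\mathcal{S}_U$ when we add an $R$-multiple of one row to another, and likewise for columns.

First use the last three rows to reduce the matrix to $(I-\beta Q_0)\oplus I_3$. The superdiagonal entries of the first block equal $-\beta$, a unit of $R$. For $j=1,\dots,k-1$ in turn, use row $j$ to clear column $j+1$ below the superdiagonal. Then use columns $2,\dots,k$ to clear the first $k-1$ entries of the first column. In the first block, only the superdiagonal and the entry $(k,1)$ remain. That entry is zero because $\det(I-\beta Q_0)=0$.

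The resulting matrix $X\in\mathcal{S}_U$ satisfies $X^k=0_k\oplus I_3$. Let $\Pi\in\mathcal{S}_U$ be the product of the signed swaps of the coordinates $k+1,k+2,k+3$ with $1,2,3$. Then $X^k\Pi X^k=0$, so $0\in\mathcal{S}_U$. Since $n\ge k+8=|U|+5$, Lemma \ref{boot} shows that $\beta$ is an extinction weight of $\mathcal{H}_n$.

\medskip
The lower bound on $\beta_\star(n)$ now follows from Proposition \ref{window}, and the upper bound from Theorem \ref{upper}. Stirling's formula gives the last assertion. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{class}}

(i) Take $F$ and $v$ from Lemma \ref{realize}. Let $k$ be the number of nodes of $F$, and mark a node at which $v$ equals $1$. Choose $q$ as before, take $|U|\ge\max\{mk,q+1\}$, and place $m$ disjoint copies of $F$ in $U$. By Lemma \ref{boot}, it suffices to show that $0\in\mathcal{S}_U$.

\smallskip
\noindent{\it Claim.} Each $x\in\mathbb{Q}(\beta)^U$ is sent to zero by some matrix of $\mathcal{S}_U$.

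\smallskip
Expand the entries of $x$ in a basis of $\mathbb{Q}(\beta)$, so that $x$ becomes a rational $|U|\times m$ matrix. The Euclidean algorithm brings this matrix to echelon form using the operations $T_{ij}(\pm1)$, which belong to $\mathcal{S}_U$ by Lemma \ref{elementary}. The new vector has at most $m$ nonzero entries. Move them to the marked nodes by signed swaps.

Within each copy, with marked node $j$, apply $T_{ij}(v_i)$ for all other nodes $i$. This is allowed because $v_i\in\mathbb{Z}[\lambda]\subseteq R$. The vector is now a multiple of $v$ on each copy and zero elsewhere. The single step consisting of the $m$ copies of $F$ sends it to zero. This proves the claim.

Apply the claim to the first coordinate vector, then to the image of the second under the matrix so obtained, and so on. The product of the resulting $|U|$ matrices is zero.

\medskip
(ii) Suppose that a schedule $F_1,\dots,F_\ell$ has matrix zero. One of its factors is singular, so $\lambda=1/\beta$ is an eigenvalue of an integer matrix $Q(F_t)$. Hence $\lambda$ is an algebraic integer. Its conjugates are nonzero eigenvalues of the same matrix, so they have positive real part by Gershgorin's theorem.

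Let $\mathbf{1}$ be the all-one vector. Every entry of $Q(F_t)\mathbf{1}$ is even. Therefore, for an indeterminate $z$,
$$
(zI-Q(F_\ell))\cdots(zI-Q(F_1))\,\mathbf{1}\equiv z^\ell\,\mathbf{1}\pmod2 .
$$
Each entry on the left is a monic integer polynomial that vanishes at $\lambda$. The minimal polynomial of $\lambda$ divides it, and so is a power of $z$ modulo $2$. Thus $\beta$ is admissible.

Now let $\beta$ be inadmissible. Any finite product of update matrices is a polynomial in $\alpha$ whose coefficients are matrices over $\mathbb{Q}(\beta)$. Its constant term is the matrix of a schedule, which we have just shown to be nonzero. So the product is nonzero when $\alpha$ is zero or transcendental over $\mathbb{Q}(\beta)$. There are countably many products, and the union of their kernels has measure zero. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{length}}

We use P\'olya's inequality \cite{polya2}: if $f$ is a monic polynomial of degree $r\ge1$ and $c>0$, then $\{z\in\mathbb{R}:|f(z)|\le c\}$ has Lebesgue measure at most $4c^{1/r}$.

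Run the dynamics for all $\beta$ with the same variables $(E_t,B_t,D_t)$, and put
$$
\Gamma(\beta)=\limsup_{t\to\infty}\frac1{nt}\log|\det\Phi_t(\beta)| .
$$
Fix a sample path on which the conclusion of Lemma \ref{volume}(i) holds, and let $\epsilon>0$. By Lemma \ref{det}(ii), $\det\Phi_t$ is a polynomial in $\beta$ of degree $\rho_t$, whose leading coefficient has absolute value at least $(1-2n\alpha)^{nt}$. For large $t$, the set $A_t=\{\beta>0:|\det\Phi_t(\beta)|\le e^{\epsilon nt}\}$ therefore has measure at most
$$
4\Big(\frac{e^\epsilon}{1-2n\alpha}\Big)^{nt/\rho_t}.
$$
If $\Gamma(\beta)\le0$, then $\beta\in A_t$ for all large $t$. By Fatou's lemma, and on letting $\epsilon\to0$, the random set $\{\beta>0:\Gamma(\beta)\le0\}$ almost surely has measure at most $4(1-2n\alpha)^{-1/\kappa}$.

Let $\mathcal{B}=\{\beta>0:\mathbb{P}(\Gamma(\beta)\le0)>0\}$. Only finitely many polynomials occur as $\det W_t$, and none is identically zero. If $\beta$ is not one of their finitely many roots, the variables $\log|\det W_t|$ are bounded and independent. Kolmogorov's zero-one law then gives $\mathbb{P}(\Gamma(\beta)\le0)\in\{0,1\}$. By Tonelli's theorem, the measure of $\mathcal{B}$ equals the expected measure of the random set above, which proves the stated bound.

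For $\beta\notin\mathcal{B}$ we have $\Gamma(\beta)>0$ almost surely, and Lemma \ref{volume}(ii) gives the conclusion. If the $G_t$ are identically distributed, the strong law shows that the upper limit defining $\Gamma(\beta)$ is almost surely a limit. This gives the last assertion. \hfill$\blacksquare$

\section{Conclusions}

The superexponential weight in the divergence result of \cite{source} reflects a real feature of the state-flipping model. Under the assumptions of that result, with their constants fixed, the worst-case threshold is $n!/2^n$ up to a polynomial factor. The reason is arithmetic: at admissible weights, negative updates can simulate elementary row operations and so erase the entire state of a suitable network. The resulting intervals of convergence can reach factorially far, although their total length stays bounded.

We have not determined the polynomial factor. Our lower bound also uses a dense negative graph and samples the two directions of a link independently. The threshold for bounded degrees, and for links that are always activated in both directions, remains to be found. So does the length of the shortest extinguishing schedule.

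\end{document}
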